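# Online Optimal Power Flow beyond the DC Approximation: Tight Violation Bounds for Lossless Networks with Small Angle Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Kalaimani give $O(\sqrt T)$ bounds on regret and accumulated power imbalance for online DC optimal power flow. We study how far such guarantees extend to the exact sine law of a lossless network with unit voltage magnitudes, when imbalance is accumulated separately at each bus. The benchmark is the globally optimal fixed dispatch whose line angles are at most $\gamma\le 1/4$. The algorithm may use line angles up to $\Gamma$. For $\gamma\le\Gamma\le1.2\gamma$, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the smallest worst-case imbalance per round attainable in polynomial time with sublinear regret is
$$\Theta\!\left(\frac{\gamma^6}{\gamma^3+\Gamma-\gamma}\right)$$
times the total susceptance. A DC dispatch followed by one convex correction of the angles attains this rate. The lower bound uses dense networks, and holds even for a central controller that knows the costs. At $\Gamma=2\gamma$ the obstruction disappears: a randomized, centrally coordinated polynomial-time algorithm has $O(\sqrt T)$ regret and $O(\sqrt T)$ expected accumulated imbalance on every network of this model.

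## I. Introduction

Renewable generation and volatile prices force grid operators to choose a dispatch before its cost is known. Online convex optimization describes this situation with two quantities. *Regret* is the excess cost over the best fixed dispatch in hindsight. *Violation* is the accumulated mismatch in the power-balance equations. Chatterjee and Kalaimani [1] propose a distributed primal-dual algorithm for optimal power flow (OPF) in this framework. Assuming bounded angles and multipliers, they bound both quantities by $O(\sqrt T)$ over $T$ rounds.

Their formulation makes two simplifications. It replaces the sine law of a line by its linearization, the DC model. It also requires balance only in the long term, so that a surplus in one round cancels a deficit in another.

The second simplification suggests that the first may be unnecessary. The exact equations are difficult because they are nonconvex, and averaging over time convexifies the set of attainable injections. One might therefore expect $O(\sqrt T)$ guarantees against the true global optimum.

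We show that the answer depends on how much angle margin the algorithm has over the benchmark. With a margin of at most 20%, linear violation is computationally unavoidable, and we determine its rate up to an absolute constant. With a margin of 100%, both $O(\sqrt T)$ bounds can be recovered.

### A. Related Work

Regret analysis of gradient descent is due to Zinkevich [2], and long-term constraints were studied by Mahdavi, Jin and Yang [3]. Online methods for AC-OPF include gradient methods for radial networks [4] and methods that track the solution of a linearization or relaxation [5], [6]. Our benchmark is the global optimum of the nonconvex lossless problem on an arbitrary graph.

The closest hardness result is that of Bienstock and Verma [7], who prove strong NP-hardness of feasibility in the lossless model. Their reduction uses large angles and line-dependent limits. It does not address time averaging, relaxed limits, or errors proportional to the size of the network. AC feasibility is weakly NP-hard on trees [8], and approximation schemes exist for bounded treewidth [9]. The error of the DC model [10] and the cost of restoring AC feasibility [11] have been evaluated on given networks. Our lower bound concerns the error of every efficient method.

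Several of our tools are borrowed.

- The reduction from Smooth Label Cover, including its decoding argument, is adapted from Guruswami, Raghavendra, Saket and Wu [12] and Briët, Regev and Saket [13].
- Hiding the orientation of an acyclic graph by using arcs of many length scales is an idea from work on maximum acyclic subgraph [14], [15].
- Our second algorithm uses the Alon–Naor implementation of Krivine's rounding [16]. It turns an approximation oracle into an online algorithm in the manner of Kakade, Kalai and Ligett [17] and Garber [18].

### B. Contributions and Outline

We consider lossless networks with unit voltage magnitudes, fixed loads and total susceptance one. The benchmark has a uniform line-angle limit $\gamma\le1/4$. Put
$$\rho=\rho(\gamma,\Gamma)=\frac{\gamma^6}{\gamma^3+\Gamma-\gamma}.\tag{1}$$

1. For $\Gamma\le1.2\gamma$, every efficient algorithm has worst-case regret or bus-wise violation $\Omega(\rho T)$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 1).
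2. A corrected DC dispatch has $O(\sqrt T)$ regret and mismatch at most $\rho$ in every single round (Theorem 2). In the range of Theorem 1, stronger polynomial-time relaxations and cancellation over time therefore improve the worst case by at most a constant factor. The rate is of order $\gamma^3$ with no margin and $\gamma^5$ with a 20% margin.
3. For $\Gamma=2\gamma$, an efficient randomized algorithm has $O(\sqrt T)$ regret and expected violation (Theorem 3). It needs no bound on multipliers and no Slater condition.

Section II collects the external results. Section III formulates the problem and Section IV gives the algorithms. Section V proves the theorems from two lemmas, whose proofs are in the Appendix. Section VI gives an example and Section VII concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb P_C$ for Euclidean projection onto $C$. For a vector $\theta$ indexed by buses, $\theta_{ij}=\theta_i-\theta_j$. A sum $\sum_{\mathcal E}$ counts each line once, with an arbitrary orientation. The imaginary unit is $\mathrm i$, and $\omega=e^{2\pi\mathrm i/3}$. For complex numbers, $z\wedge z'=\operatorname{Im}(z\overline{z'})$.

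Nonnegative arc weights form a *circulation* if outgoing and incoming weight agree at every vertex.

### B. Grothendieck Rounding

For a real matrix $A$, let $\operatorname{SDP}(A)$ be the maximum of $\sum_{i,j}A_{ij}\langle u_i,v_j\rangle$ over unit vectors $u_i,v_j$.

**Proposition 1** ([16]). *In expected polynomial time one can find sign vectors $\xi,\zeta$ with $\xi^\top A\zeta\ge0.56\operatorname{SDP}(A)$.*

The rounding in [16] has expected ratio $2\ln(1+\sqrt2)/\pi>0.561$. No outcome exceeds $\operatorname{SDP}(A)$, so a constant expected number of repetitions gives the form stated here.

### C. Smooth Label Cover

An instance consists of a regular graph on a vertex set $U$ and maps $\pi_{ev}:[K]\to[K']$, one for each edge $e$ and endpoint $v$. A labeling $l:U\to[K]$ satisfies $e=uv$ if $\pi_{eu}(l(u))=\pi_{ev}(l(v))$.

**Proposition 2** ([12]; see [13, Theorem 2.1]). *For all $\eta,\varsigma>0$ there are constants $K,K'$, and a constant $b$ depending only on $\eta$, for which it is NP-hard to distinguish:*

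- *YES: some labeling satisfies all edges;*
- *NO: every labeling satisfies less than an $\eta$ fraction of the edges.*

*This holds for instances with the following properties.*

- *For each $v$ and distinct labels $i,j$, at most a $\varsigma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.*
- *Every fibre of every $\pi_{ev}$ has at most $b$ elements.*
- *Any $\delta$ fraction of the vertices induces at least a $\delta^2/2$ fraction of the edges.*

## III. Problem Formulation

### A. Network, Generation and Loads

The network is a connected graph with buses $0,\dots,N-1$, line set $\mathcal E$ and susceptances $B_{ij}>0$. Bus $0$ is the slack bus. We choose the power base so that
$$\sum_{\mathcal E}B_{ij}=1.$$
Set $B_{ij}=0$ off the lines and $B_i=\sum_jB_{ij}$, so that $\sum_iB_i=2$. With no losses and unit voltage magnitudes, the power leaving bus $i$ is
$$q_i(\theta)=\sum_jB_{ij}\sin\theta_{ij}.$$

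Bus $i$ has a fixed load $\ell_i\ge0$. The generation vector lies in $\mathcal P=\prod_i[0,P_i]$. The angle profiles and dispatches allowed by a line limit $\gamma$ are
$$\Theta_\gamma=\{\theta\in\mathbb R^N:\theta_0=0,\ |\theta_{ij}|\le\gamma\text{ on }\mathcal E\},\qquad \mathcal F_\gamma=\mathcal P\cap\big(\ell+q(\Theta_\gamma)\big).$$
Adding a constant to all angles changes no flow. We use this freely to restore $\theta_0=0$.

### B. Online Learning with an Angle Margin

In round $t$ the algorithm chooses $p_t\in\mathcal P$ and $\theta_t\in\Theta_\Gamma$. It then learns the cost $f_t(p)=\sum_if_{i,t}(p_i)$. Its mismatch is $h_t=p_t-\ell-q(\theta_t)$. Regret and violation are
$$\mathcal R(T)=\sum_{t=1}^Tf_t(p_t)-\min_{p\in\mathcal F_\gamma}\sum_{t=1}^Tf_t(p),\qquad \mathcal V(T)=\Big\|\sum_{t=1}^Th_t\Big\|_1.$$

*Remark 1.* The violation in [1] is $|\sum_t\sum_ih_{i,t}|$. All line flows cancel in that sum, so it cannot distinguish the sine law from its linearization. Our $\mathcal V$ keeps the cancellation over time but separates the buses. Our upper bounds also apply to the metric of [1], while our lower bound is specific to $\mathcal V$. Under the DC law the feasible set is a polytope, and projected gradient descent has $\mathcal V=0$ with no margin.

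The *size* $\sigma$ of an instance is the bit length of its rational data plus the sum of their magnitudes. An algorithm is *efficient* if its expected running time over $T$ rounds is polynomial in $\sigma$ and $T$.

### C. Transmission Value

At nodal prices $\lambda\in\mathbb R^N$, the value of the power moved by the network is
$$\Phi_\lambda(\theta)=-\langle\lambda,q(\theta)\rangle=\sum_{\mathcal E}B_{ij}(\lambda_j-\lambda_i)\sin\theta_{ij}.$$
Write $\Phi^*_\lambda(\gamma)=\max_{\Theta_\gamma}\Phi_\lambda$. Theorems 1 and 3 both rest on whether this value can be matched efficiently using angles in $\Theta_\Gamma$.

## IV. Online Algorithms

Both algorithms start from $y_1=0$. In round $t$ they convert $y_t$ into a decision $(p_t,\theta_t)$ and then set
$$y_{t+1}=p_t-\delta_t\nabla f_t(p_t),\qquad \delta_t=\frac{C_P}{L_f\sqrt t}.$$
Here $C_P$ and $L_f$ bound the capacities and the marginal costs.

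The first algorithm uses the DC model with a tolerance on each line. Let $\mathcal D$ be the polytope of all $p\in\mathcal P$ such that
$$p_i-\ell_i=\sum_jB_{ij}(\vartheta_{ij}+e_{ij})\quad\text{for all }i\tag{2}$$
for some $\vartheta\in\Theta_\gamma$ and some $e_{ij}=-e_{ji}$ with $|e_{ij}|\le\gamma^3/6$. Since $|\sin x-x|\le|x|^3/6$, we have $\mathcal F_\gamma\subseteq\mathcal D$.

**Algorithm 1: corrected DC dispatch in round $t$.**

1. Set $p_t=\mathbb P_{\mathcal D}(y_t)$, with a witness $\vartheta$ as in (2).
2. Over the cube $\|\phi\|_\infty\le(\Gamma-\gamma)/2$, minimize the classical power-flow energy
$$E(\phi)=-\sum_{\mathcal E}B_{ij}\cos(\vartheta_{ij}+\phi_{ij})-\langle p_t-\ell,\phi\rangle.$$
3. Let $\theta_t$ be whichever of $\vartheta$ and $\vartheta+\phi$ has the smaller $\ell_1$ mismatch.

The second algorithm builds a probability distribution $\mu$ on angle profiles. Write $\bar q=\mathbb E_{\theta\sim\mu}q(\theta)$ and $r=p-\ell-\bar q$.

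**Algorithm 2: time sharing with $\Gamma=2\gamma$ in round $t$.**

1. Set $p=\mathbb P_{\mathcal P}(y_t)$ and $\epsilon_t=1/(2\sqrt{Nt})$. Let $\mu$ be concentrated at $\theta=0$.
2. While $\|r\|>\epsilon_t$:
   - Use Lemma 1 below, with $\lambda=-r$, to find $\theta\in\Theta_{2\gamma}$ such that $\langle r,q(\theta)\rangle\ge\max_{\Theta_\gamma}\langle r,q\rangle$.
   - If $\langle r,q(\theta)-\bar q\rangle\ge\|r\|^2/2$, take a *mixing step*: move a fraction $\|r\|^2/64$ of the mass of $\mu$, proportionally, to $\theta$.
   - Otherwise take a *dispatch step*: replace $p$ by $\mathbb P_{\mathcal P}(p-r/2)$.
3. Set $p_t=p$ and draw $\theta_t$ from $\mu$.

*Remark 2.* Both algorithms use a coordinator. If messages travel one line per round in a network of diameter $D$, the slack bus can run $2D+1$ interleaved copies, as in [19]. This multiplies the $\sqrt T$ terms by $\sqrt{2D+1}$ and adds $O(D)$ start-up rounds.

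*Remark 3.* We analyze the algorithms with exact arithmetic and exact solutions of the convex subproblems. Inverse-polynomial accuracy suffices, at the price of an additive $O(1)$ in regret and violation. The lower bound is in the Turing model.

## V. Regret Analysis

### A. Assumptions

**Assumption 1.** The costs $f_{i,t}$ are fixed before play, convex and differentiable. There are known positive constants with $|f'_{i,t}|\le L_f$ and $P_i\le C_P$.

**Assumption 2.** The set $\mathcal F_\gamma$ is nonempty.

**Assumption 3.** The limits are fixed rationals with $0<\gamma\le1/4$ and $\gamma\le\Gamma\le2\gamma$.

### B. General Relations

**Lemma 1.** *Given a network and prices $\lambda$, one can find in expected polynomial time a profile $\theta\in\Theta_{2\gamma}$ with $\Phi_\lambda(\theta)\ge\Phi^*_\lambda(\gamma)$.*

*Proof.* See Appendix A. □

**Lemma 2.** *There is an absolute rational constant $c_0\in(0,1]$ with the following property. Fix $\gamma$ and $\Gamma\le1.2\gamma$ as in Assumption 3. Given a network, prices $\lambda\in[0,1]^N$ and a rational $y\ge0$, it is NP-hard to distinguish*
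$$\text{YES: }\ \Phi^*_\lambda(\gamma)\ge y+c_0\rho\qquad\text{from}\qquad\text{NO: }\ \Phi^*_\lambda(\Gamma)\le y.$$

*Proof.* See Appendix B. □

### C. Main Results

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $\gamma$ and $\Gamma\le1.2\gamma$ as in Assumption 3. Unless $\mathrm{NP}=\mathrm{RP}$, there is no efficient algorithm and integer $k\ge1$ such that*
$$\max\{\mathbb E\mathcal R(T),\ \mathbb E\mathcal V(T)\}\le c\rho T+\sigma^kT^{1-1/k}\tag{3}$$
*for all $T$ and all instances satisfying Assumptions 1 and 2. This remains true when the horizon and costs are known in advance, and the costs are time-invariant, strictly convex quadratics with $L_f=2$.*

*Proof.* Let $c=c_0/10$ and take an instance from Lemma 2. Set
$$\ell_i=B_i,\qquad P_i=2B_i,\qquad f_{i,t}(p)=\frac{c\rho}{16}p^2+\lambda_ip.$$
Since $|q_i|\le B_i$, every $\theta\in\Theta_\gamma$ gives a feasible dispatch $\ell+q(\theta)$. The quadratic terms total between $0$ and $c\rho$ in each round, because $\sum_ip_i\le4$.

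Let $\bar\Phi=T^{-1}\sum_t\Phi_\lambda(\theta_t)$. We have
$$\langle\lambda,p_t\rangle=\langle\lambda,\ell\rangle-\Phi_\lambda(\theta_t)+\langle\lambda,h_t\rangle.$$
Sum over $t$ and compare with the dispatch that attains $\Phi^*_\lambda(\gamma)$. Using $\|\lambda\|_\infty\le1$, we obtain
$$\bar\Phi\ge\Phi^*_\lambda(\gamma)-c\rho-\frac{\mathcal R(T)+\mathcal V(T)}T.$$

Suppose (3) holds. Choose $T$, polynomial in $\sigma$, with $\sigma^kT^{-1/k}\le c\rho$. In the YES case, $\mathbb E\bar\Phi\ge y+5c\rho$. Since $\bar\Phi\le1$ and $y\ge0$, the event $\bar\Phi\ge y+c\rho$ has probability at least $4c\rho$. In the NO case, $\bar\Phi\le y$ always.

Run the algorithm and evaluate $\bar\Phi$ to accuracy $c\rho/3$. Reject if the run exceeds $1/(c\rho)$ times its bound on expected running time. This polynomial-time test has one-sided error and succeeds with probability at least the constant $3c\rho$. Hence $\mathrm{NP}=\mathrm{RP}$. □

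**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 is deterministic and efficient. For all $T$ and $t$,*
$$\mathcal R(T)\le\tfrac32NC_PL_f\sqrt T,\qquad\|h_t\|_1\le\rho.$$
*In particular, $\mathcal V(T)\le\rho T$.*

*Proof.* For every $p^*\in\mathcal F_\gamma$, projection gives
$$\|p_t-p^*\|\le\|y_t-p^*\|.\tag{4}$$
By convexity and (4),
$$f_t(p_t)-f_t(p^*)\le\frac{\|p_t-p^*\|^2-\|p_{t+1}-p^*\|^2}{2\delta_t}+\frac{\delta_tNL_f^2}2.$$
Summing, with $\|p_t-p^*\|^2\le NC_P^2$, proves the regret bound.

By (2), we can write $p_{i,t}-\ell_i=\sum_jB_{ij}(\sin\vartheta_{ij}+e'_{ij})$, where $e'$ is antisymmetric and $|e'_{ij}|\le\gamma^3/3$. The profile $\vartheta$ therefore has $\ell_1$ mismatch at most $2\gamma^3/3$.

Throughout the cube in step 2, all line angles are at most $\Gamma\le1/2$. Their cosines exceed $1/2$, so $E$ is convex. Let $h$ be the mismatch at the minimizer $\phi$. Since $\nabla E(\phi)=-h$, the point $\phi$ maximizes $\langle h,\cdot\rangle$ over the cube. Thus
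$$\begin{aligned}\frac{\Gamma-\gamma}2\|h\|_1=\langle h,\phi\rangle&=\sum_{\mathcal E}B_{ij}\big[e'_{ij}+\sin\vartheta_{ij}-\sin(\vartheta_{ij}+\phi_{ij})\big]\phi_{ij}\\&\le\sum_{\mathcal E}B_{ij}\Big(\frac{\gamma^3}3|\phi_{ij}|-\frac12\phi_{ij}^2\Big)\le\frac{\gamma^6}{18}.\end{aligned}$$

The better of the two profiles satisfies both $\gamma^3\|h_t\|_1\le2\gamma^6/3$ and $(\Gamma-\gamma)\|h_t\|_1\le\gamma^6/9$. Adding these gives $\|h_t\|_1\le7\rho/9$. □

**Theorem 3.** *Under Assumptions 1–3 with $\Gamma=2\gamma$, Algorithm 2 is efficient. For all $T$,*
$$\mathcal R(T)\le\tfrac32NC_PL_f\sqrt T,\qquad\mathbb E\mathcal V(T)\le2\sqrt T.$$

*Proof.* Fix $p^*=\ell+q(\theta^*)\in\mathcal F_\gamma$, with $\theta^*\in\Theta_\gamma$. At a dispatch step,
$$\langle r,p-p^*\rangle=\|r\|^2-\langle r,q(\theta^*)-\bar q\rangle\ge\|r\|^2-\langle r,q(\theta)-\bar q\rangle>\tfrac12\|r\|^2.$$
The step therefore decreases $\|p-p^*\|^2$ by at least $\|r\|^2/4$. This proves (4), and the regret bound follows as before. It also limits the number of dispatch steps in round $t$ to $4NC_P^2/\epsilon_t^2$.

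A dispatch step is a projected gradient step of size $1/2$ for the function $p\mapsto\|r\|^2/2$, so it does not increase $\|r\|$.

At a mixing step, $\|q(\theta)-\bar q\|\le4$. The condition for that step then forces $\|r\|\le8$, so $s=\|r\|^2/64$ is a valid fraction. The new squared residual is at most
$$\|r\|^2-s\|r\|^2+16s^2\le\|r\|^2-\epsilon_t^4/100.$$
Hence the loop ends after polynomially many steps.

Let $r_t$ and $\bar q_t$ be the final values in round $t$, so that $h_t=r_t+\bar q_t-q(\theta_t)$. The residuals satisfy
$$\sum_{t\le T}\|r_t\|_1\le\sum_{t\le T}\frac1{2\sqrt t}\le\sqrt T.$$
For each bus, the terms $\bar q_{i,t}-q_i(\theta_t)$ are martingale differences. Their variance is at most $(B_i\sin2\gamma)^2\le B_i^2/4$. Their sum therefore has expected absolute value at most $B_i\sqrt T/2$. Summing over buses contributes another $\sqrt T$. □

## VI. Numerical Example

The following ring shows why Lemma 1 needs more than a DC computation. For readability we do not normalize the susceptances.

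Take buses $0,\dots,n$, with $n=12000$ and prices $\lambda_k=k$. Join consecutive buses by lines of susceptance $1$, and join buses $0$ and $n$ by a line of susceptance $1/n$. Then
$$\Phi_\lambda(\theta)=\sum_{k<n}\sin(\theta_k-\theta_{k+1})+\sin(\theta_0-\theta_n).$$
Its linearization is $2(\theta_0-\theta_n)$, which ignores all interior angles. For $\gamma=1/4$, direct evaluation gives:

| Profile | Line limit | Transmission value |
|---|---|---|
| Optimal vertex of the DC problem | $2\gamma$ | $2\sin2\gamma\approx0.96$ |
| $\theta_k=-(k\bmod3)\,\gamma/2$ | $\gamma$ | $\frac n3(2\sin\frac\gamma2-\sin\gamma)\approx7.78$ |
| $\theta_k=-(k\bmod4)\,2\gamma/3$ | $2\gamma$ | $n\sin^3\frac{2\gamma}3\approx54.8$ |

Two small angle drops carry slightly more power forward than one large rise carries back. This cubic effect accumulates along the ring, and doubling the limit in the DC problem does not recover it. Lemma 2 embeds a hard problem in three-level patterns like the second row. Lemma 1 finds four-level patterns like the third.

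## VII. Conclusion

For lossless networks with unit voltage magnitudes and $\gamma\le1/4$, bus-wise guarantees of order $\sqrt T$ extend to the exact flow law when the algorithm may double the angle limit. With a margin of at most 20% they do not extend efficiently, unless $\mathrm{NP}=\mathrm{RP}$. In that range a corrected DC dispatch attains the optimal violation rate (1) up to an absolute constant.

The range $1.2\gamma<\Gamma<2\gamma$ remains open. The constant in our lower bound is very small and the hard networks are dense, so better rates on planar or radial grids are not excluded. Losses and variable voltage magnitudes are not treated.

## Appendix

### A. Proof of Lemma 1

Let $A_{ij}=B_{ij}(\lambda_j-\lambda_i)$, a skew-symmetric matrix. Define
$$W=\max_{\phi\in\Theta_1}\sum_{\mathcal E}A_{ij}\phi_{ij},\qquad X=\max_{\phi\in\mathbb R^N}\Phi_\lambda(\phi).$$
Both are nonnegative, and $|\Phi_\lambda|\le X$ because $\Phi_\lambda$ is odd.

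*Bounding the benchmark.* The odd function $\sin x-x\sin\gamma/\gamma$ vanishes at $\pm\gamma$. Its Fourier sine series gives, for $|x|\le\gamma$,
$$\sin x=\frac{\sin\gamma}\gamma x+\sum_{k\ge1}b_k\sin\frac{\pi kx}\gamma,\qquad b_k=\frac{(-1)^{k+1}\,2\gamma^2\sin\gamma}{\pi k(\pi^2k^2-\gamma^2)}.$$
Since $\gamma\le1/4$ and $\sum_kk^{-3}<1.2021$,
$$\sum_k|b_k|\le\frac{2.4042\,\gamma^3}{\pi(\pi^2-1/16)}<0.0781\gamma^3.$$
Substitute the series on every line of a profile $\theta\in\Theta_\gamma$. The $k$th term contributes $b_k\Phi_\lambda(\pi k\theta/\gamma)$, and $\theta/\gamma\in\Theta_1$. Hence
$$\Phi^*_\lambda(\gamma)\le W\sin\gamma+0.0781\gamma^3X.\tag{5}$$

*A profile for $W$.* The constraints of $\Theta_1$ are totally unimodular, so linear programming yields an integral maximizer $\phi$. Every line has $\phi_{ij}\in\{0,\pm1\}$. Therefore
$$\Phi_\lambda(2\gamma\phi)=W\sin2\gamma.\tag{6}$$

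*Four profiles for $X$.* The number $\sin(\phi_i-\phi_j)$ is the inner product of the unit vectors $(\sin\phi_i,-\cos\phi_i)$ and $(\cos\phi_j,\sin\phi_j)$. Thus $\operatorname{SDP}(A)\ge2X$, and Proposition 1 supplies signs with $\xi^\top A\zeta\ge1.12X$.

Define $k_i\in\{0,1,2,3\}$ by $\zeta_i+\mathrm i\xi_i=(1+\mathrm i)\mathrm i^{k_i}$. Then
$$\xi_i\zeta_j-\zeta_i\xi_j=2\sin\frac{\pi(k_i-k_j)}2.$$
Put $a=2\gamma/3$. For $s=0,1,2,3$, let
$$\theta^{(s)}_i=a\big((k_i+s)\bmod4\big).$$
All angle differences in these profiles are at most $2\gamma$.

If $k_i-k_j\equiv1\pmod4$, the average of $\sin\theta^{(s)}_{ij}$ over $s$ is $(3\sin a-\sin3a)/4=\sin^3a$. For the residue $3$ it is $-\sin^3a$, and for the residues $0$ and $2$ it is zero. Consequently
$$\frac14\sum_s\Phi_\lambda(\theta^{(s)})=\frac{\sin^3a}2\,\xi^\top A\zeta\ge0.56X\sin^3a\ge0.1636\gamma^3X.\tag{7}$$
The last step uses $\sin a\ge\frac{215}{216}a$ for $a\le1/6$.

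Return the best of the five profiles, and call its value $M\ge0$. By (5)–(7),
$$\Phi^*_\lambda(\gamma)\le\Big(\frac1{2\cos\gamma}+\frac{0.0781}{0.1636}\Big)M\le(0.517+0.478)M\le M.\qquad\square$$

### B. Proof of Lemma 2

We use the following lemma, proved in Appendix C. Call a compact convex set $Z\subset\mathbb C$ *admissible* if it contains $0$, lies in the disc $|z|\le2$, and has perimeter at most $5.38$.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $w$ be a circulation on a finite set $\Omega$, with weights in $\sqrt3\,\mathbb Q$ and total weight at most $C_1$. For*
$$Q(z)=\sum_{\alpha,\beta\in\Omega}w_{\alpha\beta}\,z_\alpha\wedge z_\beta,$$
*it is NP-hard to distinguish:*

- *YES: $Q(z^*)=1$ for some $z^*\in\{1,\omega,\omega^2\}^\Omega$;*
- *NO: $Q(z)\le0.577$ for every admissible $Z$ and every $z\in Z^\Omega$.*

*Step 1: the nonlinear part of the sine law is an area form.* For $|\theta|\le\Gamma/2$, define
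$$z_\Gamma(\theta)=1-\frac32\,\frac{1-\cos\theta}{1-\cos(\Gamma/2)}+\frac{\sqrt3}2\,\frac{\sin\theta}{\sin(\Gamma/2)}\,\mathrm i,\qquad\kappa_\Gamma=\frac4{3\sqrt3}\sin\frac\Gamma2\Big(1-\cos\frac\Gamma2\Big).$$
The angles $0,\Gamma/2,-\Gamma/2$ map to $1,\omega,\omega^2$. Also $|z_\Gamma|\le2$ and $|z_\Gamma-1|\le\sqrt3$. Expanding the sine gives
$$\sin(\theta-\theta')=\sin\theta-\sin\theta'+\kappa_\Gamma\,(z_\Gamma(\theta)-1)\wedge(z_\Gamma(\theta')-1).\tag{8}$$
The ratio $\kappa_\Gamma/\Gamma^3$ is decreasing, and it exceeds $1/21$ at $\Gamma=1/4$. Hence
$$\kappa_\Gamma\le1.728\,\kappa_\gamma,\qquad\kappa_\gamma\ge\gamma^3/21.\tag{9}$$

Let $Z_\Gamma$ be the convex hull of the arc $z_\Gamma$. It contains the three cube roots of unity, and hence $0$. Its boundary consists of the arc and a chord of length $\sqrt3$.

Parametrize the arc by $x=\sin\theta/\sin(\Gamma/2)\in[-1,1]$. Since $\Gamma\le0.3$,
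$$\Big|\frac{d\operatorname{Re}z_\Gamma}{dx}\Big|=\frac32|x|\,\frac{1+\cos(\Gamma/2)}{\cos\theta}\le3.02|x|.$$
The perimeter is therefore at most
$$\sqrt3\Big(1+\int_0^1\sqrt{1+(3.5x)^2}\,dx\Big)<3.101\sqrt3<5.38.$$
So $Z_\Gamma$ is admissible.

*Step 2: the network.* Nodal prices orient the lines acyclically, whereas $w$ is a circulation. We unroll $w$ over many price levels. Put
$$S=\lceil88000C_1\rceil,\qquad m=2^S,\qquad n=\Big\lceil33000\,C_1m\Big(1+\frac{\Gamma-\gamma}{\gamma^3}\Big)\Big\rceil,\qquad\tau=\frac{C_1m}n.$$
Let $\chi$ be the average, over $s=1,\dots,S$, of the uniform distributions on $\{1,\dots,2^s\}$.

The buses are the pairs $(\alpha,k)\in\Omega\times\{1,\dots,n\}$, and bus $(\alpha,k)$ has price $k/n$. For $1\le d\le m$ and $k+d\le n$, join $(\alpha,k)$ to $(\beta,k+d)$ with susceptance $w_{\alpha\beta}\chi_d/d$. The total susceptance is at most $nC_1$. The transmission value is
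$$\Phi^0(\theta)=\sum_{\alpha,\beta}\ \sum_{k+d\le n}\frac{w_{\alpha\beta}\chi_d}n\sin(\theta_{\alpha,k}-\theta_{\beta,k+d}).$$

Regard each term as an arc of weight $w_{\alpha\beta}\chi_d/n$. For the analysis only, add the arcs with $k+d>n$, reading the level modulo $n$. These extra arcs have total weight at most $\tau$, and they complete the system to a circulation.

Let $\Delta_i$ be the net outgoing weight of the original arcs at bus $i$. It vanishes outside the first $m$ and last $m$ levels, and $\|\Delta\|_1\le2\tau$. Define
$$\Psi(z)=\frac1n\sum_{k\in\mathbb Z_n}\sum_{d,\alpha,\beta}w_{\alpha\beta}\chi_d\,z_{\alpha,k}\wedge z_{\beta,k+d}.$$
The circulation property gives $\Psi(z-1)=\Psi(z)$. If all $|\theta_i|\le\Gamma/2$, then (8) yields
$$\Big|\Phi^0(\theta)-\sum_i\Delta_i\sin\theta_i-\kappa_\Gamma\Psi(z_\Gamma(\theta))\Big|\le3\kappa_\Gamma\tau.\tag{10}$$
The same statement holds with $\gamma$ in place of $\Gamma$.

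Finally, add a small positive susceptance in $\sqrt3\,\mathbb Q$ between every pair of buses, with total at most $10^{-4}\kappa_\gamma$. This changes transmission values by at most $10^{-4}\kappa_\gamma$. It also ensures that every profile in $\Theta_\Gamma$ lies in $[-\Gamma/2,\Gamma/2]^N$ after a shift.

*Step 3: unrolling preserves the NO case.* On functions on $\mathbb Z_n$, use the inner product $\langle f,g\rangle=n^{-1}\sum_kf_k\overline{g_k}$. Let $(\mathsf A_sg)_k=2^{-s}\sum_{d=1}^{2^s}g_{k+d}$. Then
$$\Psi(z)=\sum_{\alpha,\beta}w_{\alpha\beta}\operatorname{Im}\Big\langle z_\alpha,\frac1S\sum_s\mathsf A_sz_\beta\Big\rangle.$$

At a frequency $0<|x|\le\pi$, the Fourier multiplier $\nu_s$ of $\mathsf A_s$ satisfies
$$|\nu_s|\le\min\Big\{1,\frac\pi{2^s|x|}\Big\},\qquad|1-\nu_s|\le\min\{2,\,2^s|x|\}.$$
Summing two geometric series gives
$$\sum_s\big|\nu_s-|\nu_s|^2\big|\le\sum_s\min\Big\{2^s|x|,\frac{2\pi}{2^s|x|}\Big\}\le4\sqrt{2\pi}<11.$$
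At frequency zero the left side vanishes. Thus $\sum_s(\mathsf A_s-\mathsf A_s^*\mathsf A_s)$ has operator norm at most $11$.

For $z$ with values in $Z_\Gamma$, it follows that
$$\Psi(z)\le\frac1{Sn}\sum_{s,k}Q\Big(\big((\mathsf A_sz_\alpha)_k\big)_{\alpha\in\Omega}\Big)+\frac{44C_1}S.$$
Each $(\mathsf A_sz_\alpha)_k$ lies in $Z_\Gamma$ by convexity. In the NO case, therefore, $\Psi(z)\le0.5775$.

*Step 4: the gap.* In the NO case, (9) and (10) show that every $\theta\in\Theta_\Gamma$ satisfies
$$\Phi^0(\theta)\le\|\Delta\|_1\sin\frac\gamma2+\tau(\Gamma-\gamma)+\kappa_\gamma(0.998+6\tau).\tag{11}$$

In the YES case, choose angles in $\{0,\pm\gamma/2\}$ with $z_\gamma(\theta_{\alpha,k})=z^*_\alpha$. Then $\Psi=1$. Now reset $\theta_i=(\gamma/2)\operatorname{sgn}\Delta_i$ wherever $\Delta_i\ne0$. The affected arcs have weight at most $4\tau$, and each wedge in $\Psi(z-1)$ changes by at most $6$. By (10), this profile, which belongs to $\Theta_\gamma$ after a shift, satisfies
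$$\Phi^0(\theta)\ge\|\Delta\|_1\sin\frac\gamma2+\kappa_\gamma(1-27\tau).\tag{12}$$

By (9) and the choice of $n$, the right side of (12) exceeds that of (11) by at least
$$\kappa_\gamma\Big[0.002-\tau\Big(33+21\frac{\Gamma-\gamma}{\gamma^3}\Big)\Big]\ge0.001\kappa_\gamma.$$
The small added lines leave a gap of at least $0.0008\kappa_\gamma$.

Divide all susceptances by their total, which is at most $2nC_1$. They become rational, and the gap is at least an absolute constant times $\gamma^3/n$. Since $C_1$ and $m$ are absolute constants, this is at least an absolute constant times $\rho$.

Both thresholds can be computed to any required accuracy, so we can choose a rational $y\ge0$ in the lower half of the gap. For fixed $\gamma$ and $\Gamma$ the reduction takes polynomial time. □

### C. Proof of Lemma 3

We follow the scheme of [12], [13], with two changes. Cube roots of unity produce the required skew form. A polynomial of constant degree replaces the projection onto the constraint subspace, which keeps the total weight bounded.

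*Construction.* Take an instance from Proposition 2. Its parameters and an integer $M$ will be fixed below as absolute constants. Consider vectors $a=(a_v)_{v\in U}$, with $a_v\in\mathbb C^K$ and norm $\|a\|_U^2=\mathbb E_v\|a_v\|^2$. Write $(\pi a_v)(j)=\sum_{i\in\pi^{-1}(j)}a_v(i)$.

Define the real positive semidefinite operator $\mathsf L$ by
$$\langle\mathsf La,a\rangle_U=\mathbb E_{e=uv}\|\pi_{eu}a_u-\pi_{ev}a_v\|^2.$$
By regularity, $(\mathsf La)_v$ is twice the average of $\pi_{ev}^\top(\pi_{ev}a_v-\pi_{eu}a_u)$ over the edges $e=uv$ at $v$. Its absolute row sums are at most $4b$, so its spectrum lies in $[0,4b]$.

Put $\mathsf S=(I-\mathsf L/(4b))^M$. Since $x(1-x)^{2M}\le1/(2M)$ on $[0,1]$, every $a=\mathsf Sa'$ with $\|a'\|_U=1$ satisfies
$$\|a\|_U\le1,\qquad\langle\mathsf La,a\rangle_U\le2b/M.\tag{13}$$

Let $\Omega=U\times\{1,\omega,\omega^2\}^K$. For $z:\Omega\to\mathbb C$, set $\hat z_v(i)=\mathbb E_x[z(v,x)\overline{x_i}]$ and
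$$Q(z)=\|\mathsf S\hat z\|_U^2-\|\mathsf S\hat{\bar z}\|_U^2.$$
The first term is $\sum_{\alpha,\beta}H_{\alpha\beta}z_\alpha\overline{z_\beta}$, where
$$H_{(u,x),(v,x')}=\frac1{|U|\,9^K}\sum_{i,j}(\mathsf S^2)_{ui,vj}\,\overline{x_i}\,x'_j.$$
The matrix $H$ is Hermitian, has zero row sums, and satisfies $\sum|H_{\alpha\beta}|\le K4^M$.

It follows that $Q(z)=-2\sum(\operatorname{Im}H_{\alpha\beta})\,z_\alpha\wedge z_\beta$. This has the required form with
$$w_{\alpha\beta}=4\max\{-\operatorname{Im}H_{\alpha\beta},0\}.$$
These weights lie in $\sqrt3\,\mathbb Q$ and form a circulation. Their total is at most $C_1=2K4^M$.

*YES case.* For a satisfying labeling $l$, take $z^*(v,x)=x_{l(v)}$. Then $\hat z^*_v$ is the $l(v)$th basis vector, so $\mathsf L\hat z^*=0$ and the first term of $Q$ is $1$. The second term is zero because $\mathbb E[x_ix_j]=0$ for all $i,j$, including $i=j$. Hence $Q(z^*)=1$.

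*NO case: constants.* Put $\epsilon=10^{-4}$. Let $g$ be a circular complex Gaussian with $\mathbb E|g|^2=1$. For a unit vector $u\in\mathbb C^K$, the sum $\sum_iu_ix_i$ has the same mean and real covariance matrix as $g$.

By the Lindeberg central limit theorem and the bounded second moments, there is $\delta'>0$ with the following property. If $\|u\|_\infty\le\delta'$, then every $2$-Lipschitz function has expectations differing by at most $\epsilon$ under $\sum_iu_ix_i$ and under $g$.

Set $\delta=\min\{\epsilon\delta',\epsilon^2\}$ and $\eta=\delta^{10}/1024$. This fixes $b$. Then choose $\varsigma$ and $M$ so that
$$\varsigma\Big(\frac{16b^2}{\delta^4}\Big)^2+\frac{32b}{M\delta^2}\le\frac{\delta^2}4.\tag{14}$$

*NO case: few vertices have a large coordinate.* We claim that if $a$ satisfies (13), then at most a $2\delta$ fraction of the vertices have $\|a_v\|_\infty\ge\delta$.

Suppose otherwise. At most a $\delta^2$ fraction have $\|a_v\|>1/\delta$. So the set
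$$U'=\{v:\|a_v\|_\infty\ge\delta,\ \|a_v\|\le1/\delta\}$$
contains at least a $\delta$ fraction of the vertices. It induces at least a $\delta^2/2$ fraction of the edges. For $v\in U'$, define
$$I_v=\{i:|a_v(i)|\ge\delta/4\},\qquad J_v=\{i:|a_v(i)|\ge\delta/(4b)\}.$$
Their sizes are at most $16/\delta^4$ and $16b^2/\delta^4$, respectively.

Call an induced edge $e=uv$ *good* if $\pi_{eu}$ is injective on $J_u$, $\pi_{ev}$ is injective on $J_v$, and $\|\pi_{eu}a_u-\pi_{ev}a_v\|<\delta/4$. Smoothness and regularity bound the fraction of edges failing injectivity by the first term of (14). Markov's inequality and (13) bound the fraction failing the last condition by the second term. Thus at least a $\delta^2/4$ fraction of all edges are good.

On a good edge, choose $i$ with $|a_u(i)|\ge\delta$, and put $j=\pi_{eu}(i)$. The other coordinates in that fibre contribute at most $\delta/4$. Hence $|(\pi_{eu}a_u)(j)|\ge3\delta/4$, and so $|(\pi_{ev}a_v)(j)|>\delta/2$.

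The fibre $\pi_{ev}^{-1}(j)$ contains at most one member of $J_v$, and its remaining coordinates contribute at most $\delta/4$. It must therefore contain a member of $I_v$.

Label each $v\in U'$ independently and uniformly from $I_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\delta^2/4)(\delta^4/16)^2=\eta$. This contradicts the NO case and proves the claim.

*NO case: conclusion.* Let $Z$ be admissible and let $z\in Z^\Omega$. The support function $\psi(u)=\max_{z'\in Z}\operatorname{Re}(z'\bar u)$ is nonnegative, positively homogeneous and $2$-Lipschitz. Cauchy's perimeter formula and $\mathbb E|g|=\sqrt\pi/2$ give
$$\mathbb E\psi(g)=\frac{\operatorname{per}(Z)}{4\sqrt\pi}.$$

By duality, there is an $a$ satisfying (13) with
$$\|\mathsf S\hat z\|_U=\operatorname{Re}\langle\hat z,a\rangle_U\le\mathbb E_v\mathbb E_x\,\psi\Big(\sum_ia_v(i)x_i\Big).$$
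The inner expectation is always at most $2\|a_v\|$. Split the vertices into three classes.

- Vertices with $\|a_v\|_\infty\ge\delta$ contribute at most $2\sqrt{2\delta}\le3\epsilon$, by the claim and Cauchy–Schwarz.
- Other vertices with $\|a_v\|\le\epsilon$ contribute at most $2\epsilon$.
- The remaining vertices have $\|a_v\|_\infty\le\delta'\|a_v\|$. They contribute at most $\mathbb E\psi(g)+\epsilon$, since $\mathbb E_v\|a_v\|\le1$.

Therefore
$$Q(z)\le\|\mathsf S\hat z\|_U^2\le\Big(\frac{5.38}{4\sqrt\pi}+6\epsilon\Big)^2<0.577.\qquad\square$$
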